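# LQG with Active Chance Constraints: Optimal Indirect Feedback Stochastic MPC near the Unconstrained Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect feedback stochastic model predictive control (SMPC) with a Kalman filter is known to solve the chance-constrained linear-quadratic-Gaussian (LQG) problem if the unconstrained LQG controller is feasible. We extend this result to problems in which that controller violates state constraints even in steady state, provided the violation is below an explicit threshold and a nondegeneracy condition holds. To this end, we add a bounded nonlinear term, given by a convergent series, to the tube controller. If the SMPC problem is initially feasible, the closed loop satisfies all chance constraints at every time step and has exactly optimal average cost among all causal output feedback policies. We also give a closed-form design for small violations $\varepsilon$ of state and input constraints. Under nondegeneracy and slack conditions, it is within $O(\varepsilon^3)$ of the optimum. For a single nondegenerate constraint, every affine policy loses at least a multiple of the squared steady-state violation.

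## I. Introduction

Stochastic model predictive control (SMPC) allows constraints to be violated with a prescribed probability in exchange for a lower cost. For linear systems with Gaussian noise, recursive feasibility and closed-loop constraint satisfaction are well understood, also under output feedback. Less is known about optimality. The available exact results apply when the unconstrained optimal controller already satisfies the constraints, at least in steady state. In this paper, we solve the chance-constrained linear-quadratic-Gaussian (LQG) problem in a neighborhood of that case, where the constraints remain active forever, and we realize the solution with an SMPC scheme.

*Related Work:* Indirect feedback SMPC was introduced in [2], and [3] showed that it recovers the linear-quadratic regulator (LQR) when the latter is feasible. Our starting point is the output feedback scheme of Muntwiler, Wabersich, Miklos, and Zeilinger [1]. By [1, Thm. 2], it recovers the LQG controller if that controller is feasible and the terminal constraint is removed. For state feedback, Schießl et al. [4] prove average-cost optimality under stochastic dissipativity and a condition on the terminal cost. In the Gaussian quadratic case, they verify these hypotheses when the stationary LQR loop satisfies the constraints [4, Thm. 5.2, Cor. 5.4].

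When constraints are active, one can optimize over linear stationary controllers [5] or over affine policies, online [6] or on a finite horizon [7]. These approaches do not establish optimality among nonlinear policies.

Several of our tools are known. Nonlinear tube controllers appear in indirect feedback SMPC in [8], and Lagrange multipliers are used in chance-constrained dynamic programming in [9]. Our duality argument follows Polyak's observation that smooth nonconvex problems behave like convex ones near a regular point [10]. Series expansions around a linear-quadratic solution go back to [11], and our terminal set is a time-varying version of the maximal admissible set of [12].

*Contribution:* Let $\delta$ be the largest amount by which the steady-state violation probability under LQG exceeds its allowed value, over a selected set of state constraints. Under a nondegeneracy condition, and for $\delta$ below an explicit threshold, we construct a tube controller as a geometrically convergent series (Lemmas 2 and 3).

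If the resulting SMPC problem is initially feasible, the closed loop satisfies all constraints (Theorem 1). It is then optimal among all causal policies, with bounded regret, for any prediction horizon (Theorem 2). The case $\delta=0$ contains [1, Thm. 2], now with a terminal constraint. Lemma 4 gives sufficient conditions for initial feasibility.

Exact optimality does not extend to input constraints that require an additional steady-state correction. For small violations of both constraint types, Theorem 3 gives a closed-form controller with a cubic optimality gap, assuming slack in the first time steps and in the remaining constraints. Theorem 4 shows that affine policies cannot in general achieve this accuracy.

## II. Problem Formulation

We consider the system
$$x(k+1)=Ax(k)+Bu(k)+w_x(k),\qquad y(k)=Cx(k)+w_y(k).\tag{1}$$
The variables $x(0)\sim\mathcal N(\mu,\Sigma^{x_0})$, $w_x(k)\sim\mathcal N(0,\Sigma^{w_x})$, and $w_y(k)\sim\mathcal N(0,\Sigma^{w_y})$ are mutually independent. There are finitely many chance constraints
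$$\Pr\big(g_j(x(k),u(k))>1\big)\le\alpha_j,\qquad k\ge0,\tag{2}$$
with $\alpha_j\in(0,1)$. Here $g_j(x,u)=h_j^\top x$ for a state constraint, $g_j(x,u)=h_j^\top u$ for an input constraint, and $h_j\ne0$. Probabilities include the randomness of $x(0)$.

A policy $\pi$ chooses $u(k)$ as a measurable function of $y(0),\dots,y(k)$ and an independent random seed. The constrained LQG problem is
$$J^*=\inf_{\pi\text{ satisfying (2)}}J(\pi),\qquad J(\pi)=\limsup_{T\to\infty}\frac{J_T(\pi)}T,\tag{3}$$
where
$$J_T(\pi)=\mathbb E\Big[|x(T)|_P^2+\sum_{k<T}\big(|x(k)|_Q^2+|u(k)|_R^2\big)\Big].$$

**Assumption 1 (System and Cost).** We have $Q,R,\Sigma^{x_0},\Sigma^{w_y}\succ0$. The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $(A,\Sigma^{w_x})$ is controllable.

This assumption holds throughout. We take $P$ to be the stabilizing solution of the control Riccati equation and set
$$S=R+B^\top PB,\qquad K=-S^{-1}B^\top PA,\qquad A_K=A+BK.$$

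We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ for the essential supremum. The standard normal distribution function and density are $\Phi$ and $\phi$. Note that $\sup|\phi'|=\phi(1)$. The generic constants $\kappa<\infty$ and $\rho\in(0,1)$ may increase from line to line. They do not depend on time, the policy, or the levels $\alpha_j$.

## III. Indirect Feedback SMPC with a Nonlinear Tube Controller

We first express every policy as a correction to the LQG controller. We then determine the best stationary correction and include it in the tube controller of an SMPC scheme.

### A. State Estimator and Error Dynamics

Let $\hat P\succ0$ be the steady-state prediction error covariance of the Kalman filter (KF), and let $L=\hat PC^\top(C\hat PC^\top+\Sigma^{w_y})^{-1}$. As in [1], we use
$$\hat x(k+1)=(I-LC)\big(A\hat x(k)+Bu(k)\big)+Ly(k+1),\qquad\hat x(0)=\mu.\tag{4}$$
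The error $\Delta=x-\hat x$ does not depend on the policy. We define the *correction* $c$ of a policy by
$$u(k)=K\hat x(k)+S^{-1/2}c(k),\tag{5}$$
with $c(k)=0$ for $k<0$. A superscript $0$ refers to the LQG loop $c=0$. Then $x=x^0+d$, $\hat x=\hat x^0+d$, and $y=y^0+Cd$, where
$$d(k+1)=A_Kd(k)+BS^{-1/2}c(k),\qquad d(0)=0.$$
In particular, the controller can reconstruct $y^0$.

Let $\nu(k)$, $k\ge1$, be the normalized innovations of $y^0$, computed by the time-varying KF. They are i.i.d. standard normal. For the analysis, we extend them to $k\le0$ by independent copies and set $\mathcal F_k=\sigma(\nu(i):i\le k)$.

Let $\mathcal G_k$ be generated by $\mathcal F_0$, the seed, and $y^0(0),\dots,y^0(k)$. Then $\mathcal F_k\subset\mathcal G_k$, later innovations are independent of $\mathcal G_k$, and by induction $c(k)$ is $\mathcal G_k$-measurable. The stationary LQG estimate is
$$\zeta(k)=\sum_{i\ge0}A_K^iF\nu(k-i),\qquad F=L(C\hat PC^\top+\Sigma^{w_y})^{1/2}.\tag{6}$$
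For a state constraint $j$, set $\sigma_j^2=h_j^\top\hat Ph_j$ and
$$s_j(k)=\frac{h_j^\top A_K\zeta(k-1)-1}{\sigma_j},\quad b_{j,i}^\top=\frac{h_j^\top A_K^{i-1}BS^{-1/2}}{\sigma_j},\quad(G_jc)(k)=\sum_{i\ge1}b_{j,i}^\top c(k-i).\tag{7}$$

**Lemma 1 (Cost and Violation Probability).** There are processes $\tilde x,\tilde s_j$ and functions $\Phi_{j,k}$, not depending on the policy, such that every square-integrable correction satisfies
$$J_T=J_T^0+\sum_{k<T}\mathbb E\big[|c(k)|^2-2c(k)^\top S^{1/2}K\tilde x(k)\big],\tag{8}$$
$$\Pr(h_j^\top x(k)>1)=\mathbb E\,\Phi_{j,k}\big(\tilde s_j(k)+(G_jc)(k)\big),\qquad k\ge1.\tag{9}$$
The quantities $\|\tilde x(k)\|$, $\|\tilde s_j(k)-s_j(k)\|$, $\sup|\Phi_{j,k}-\Phi|$, and $\sup|\Phi_{j,k}'-\phi|$ are at most $\kappa\rho^k$. Consequently,
$$\big|\Pr(h_j^\top x(k)>1)-\mathbb E\,\Phi\big(s_j(k)+(G_jc)(k)\big)\big|\le\kappa\rho^k.\tag{10}$$

*Proof.* Let $\bar m(k)=\mathbb E[x^0(k)|\mathcal G_k]$, $m(k)=\mathbb E[x^0(k)|\mathcal G_{k-1}]$, and $\tilde x=\bar m-\hat x^0$. Under Assumption 1, the prediction error covariances $\hat P_k\succ0$ converge exponentially to $\hat P$, and $(I-LC)A$ is Schur stable [13].

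By orthogonality, $\|\tilde x(k)\|^2$ is the difference of the mean-square errors of the two filters, so it decays exponentially. Moreover,
$$m(k+1)=A_K\bar m(k)-BK\tilde x(k),\qquad\bar m(k)=m(k)+F_k\nu(k),$$
where $F_k\to F$ exponentially. Hence $\|m(k)-A_K\zeta(k-1)\|\le\kappa\rho^k$.

Given $\mathcal G_{k-1}$, the state $x(k)$ has law $\mathcal N(m(k)+d(k),\hat P_k)$. This gives (9) and the stated bounds, with
$$\tilde s_j(k)=(h_j^\top m(k)-1)/\sigma_j,\qquad\Phi_{j,k}(t)=\Phi\big(t\sigma_j(h_j^\top\hat P_kh_j)^{-1/2}\big).$$

Completing squares shows that $J_T-\sum_{k<T}\mathbb E|u(k)-Kx(k)|_S^2$ does not depend on the policy. Now (8) follows from $S^{1/2}(u-Kx)=c-S^{1/2}K\Delta$ and $\mathbb E[\Delta(k)|\mathcal G_k]=\tilde x(k)$. ∎

### B. Tube Controller

Select a set $\mathcal I$ of state constraints, typically those that LQG violates or nearly violates in steady state. Let $\mathcal H$ be the space of square-integrable, $\mathcal F_0$-measurable vectors of the input dimension. For $f\in\mathcal H$, let $f(k)$ be the stationary process obtained by shifting the innovations by $k$ steps. Lemma 1 leads to the problem
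$$\min_{f\in\mathcal H}\|f\|^2\quad\text{s.t.}\quad q_j(f):=\mathbb E\,\Phi\big(s_j(0)+(G_jf)(0)\big)\le\alpha_j,\quad j\in\mathcal I.\tag{11}$$

Define $\beta=\max_{j\in\mathcal I}\sum_i|b_{j,i}|$ and $M=\phi(1)\beta^2$. By stationarity,
$$\nabla q_j(f)=\sum_{i\ge1}b_{j,i}\,\mathbb E\big[\phi\big(s_j(i)+(G_jf)(i)\big)\big|\mathcal F_0\big].\tag{12}$$
Since $\|(G_jf)(i)\|\le\beta\|f\|$, this gradient is $M$-Lipschitz, and
$$|q_j(f+f')-q_j(f)-\langle\nabla q_j(f),f'\rangle|\le\tfrac M2\|f'\|^2.\tag{13}$$
At $f=0$, Gaussian convolution gives
$$\psi_j:=\nabla q_j(0)=\sum_{i\ge1}b_{j,i}\frac{\sigma_j}{\sigma_{j,i}}\,\phi\Big(\frac{h_j^\top A_K^i\zeta(0)-1}{\sigma_{j,i}}\Big),\qquad\sigma_{j,i}^2=\sigma_j^2+\sum_{l=1}^{i-1}|h_j^\top A_K^lF|^2.\tag{14}$$
Let $\Gamma$ be the Gram matrix with entries $\langle\psi_j,\psi_l\rangle$, $j,l\in\mathcal I$.

**Assumption 2 (Nondegeneracy).** $\gamma^2:=\min\{\lambda^\top\Gamma\lambda:\lambda\ge0,\ |\lambda|_1=1\}>0$.

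This holds if the $\psi_j$ are linearly independent. Theorem 4 gives a simple test for a single constraint. Let $\bar\psi$ be the minimum-norm point of the convex hull of the $\psi_j$, divided by $\gamma$. Then $\|\bar\psi\|=1$ and $\langle\psi_j,\bar\psi\rangle\ge\gamma$ for all $j\in\mathcal I$.

The steady-state violation and its threshold are
$$\delta_j=q_j(0)-\alpha_j,\qquad\delta=\max\{0,\max_{j\in\mathcal I}\delta_j\},\qquad\delta_0=\frac{\gamma^2}{6M}.\tag{15}$$
If $\mathcal I=\emptyset$, we take $\delta$, $\bar\psi$, and the solution of (11) to be zero, and regard Assumption 2 and $\delta<\delta_0$ as satisfied.

**Lemma 2 (Stationary Optimum).** Let Assumption 2 hold and $\delta<\delta_0$. Let $\lambda^*$ maximize the concave function
$$D(\lambda)=\min_{f\in\mathcal H}\mathcal L(f,\lambda),\qquad\mathcal L(f,\lambda)=\|f\|^2+\sum_{j\in\mathcal I}\lambda_j(q_j(f)-\alpha_j),$$
over $\lambda\ge0$ with $|\lambda|_1\le1/M$. Then the minimizer $f^*$ of $\mathcal L(\cdot,\lambda^*)$ is the unique solution of (11), and
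$$2f^*+\sum_j\lambda_j^*\nabla q_j(f^*)=0,\qquad\lambda_j^*(q_j(f^*)-\alpha_j)=0,\tag{16}$$
$$\|f^*\|\le\frac{9\delta}{8\gamma}\le\frac{3\gamma}{16M},\qquad\Lambda:=|\lambda^*|_1\le\frac{3\delta}{\gamma^2}<\frac1{2M}.\tag{17}$$

*Proof.* For the admitted $\lambda$, the function $\mathcal L(\cdot,\lambda)$ is strongly convex with modulus at least $1$. Its minimizer $f(\lambda)$ is therefore unique and continuous in $\lambda$, and $\partial_jD(\lambda)=q_j(f(\lambda))-\alpha_j$.

By (13), for $t\ge0$,
$$q_j(-t\bar\psi)-\alpha_j\le\delta-\gamma t+Mt^2/2.\tag{18}$$
Taking $t=\Lambda\gamma/3$ gives
$$0=D(0)\le D(\lambda^*)\le\Lambda\delta-\Lambda^2\gamma^2/6.$$
Thus $\Lambda\le6\delta/\gamma^2<1/M$, and the norm constraint on $\lambda$ is inactive. The optimality conditions now give feasibility of $f^*$ and (16). Every feasible $f\ne f^*$ satisfies
$$\|f\|^2\ge\mathcal L(f,\lambda^*)>\mathcal L(f^*,\lambda^*)=\|f^*\|^2.$$

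The right-hand side of (18) is nonpositive at $t=9\delta/(8\gamma)$, which bounds $\|f^*\|$. Hence $\langle\nabla q_j(f^*),\bar\psi\rangle\ge\gamma-M\|f^*\|\ge13\gamma/16$. Pairing (16) with $\bar\psi$ gives $13\gamma\Lambda/16\le2\|f^*\|$, which proves (17). ∎

The next lemma expresses $f^*$ explicitly in terms of the finitely many numbers $\lambda_j^*$. We write $[t^n]$ for the coefficient of $t^n$, and
$$\operatorname{dist}(X)=\big\|X-\mathbb E[X\,|\,\nu(i),\ i\ge1]\big\|.$$

**Lemma 3 (Series Representation).** Under the hypotheses of Lemma 2, $f^*=\sum_{n\ge1}f_n$, where $f_1=-\frac12\sum_j\lambda_j^*\psi_j$ and
$$f_{n+1}=-\frac12\sum_{j,i}\lambda_j^*b_{j,i}\,\mathbb E\Big[[t^n]\,\phi\Big(s_j(i)+\sum_{l=1}^nt^l(G_jf_l)(i)\Big)\Big|\mathcal F_0\Big].\tag{19}$$
We have $\|f_n\|_\infty\le\beta^{-1}(0.7\,\delta/\delta_0)^n$. Moreover,
$$\|f^*\|_\infty\le\kappa\delta,\qquad\operatorname{dist}(f^*(k))\le\kappa\delta\rho^k.\tag{20}$$

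*Proof.* The case $\Lambda=0$ is trivial. Otherwise, set $t_0=2/(\mathrm eM\Lambda)$. By (17), $t_0^{-1}\le0.7\,\delta/\delta_0<1$.

For complex $w$, we have $|\phi(w)|=\phi(|w|)\exp((\operatorname{Im}w)^2)$ and $\phi'(w)=-w\phi(w)$. Thus $|\phi|$ and $|\phi'|$ are at most $\mathrm e\phi(1)$ on the strip $|\operatorname{Im}w|\le1$.

Extend (12) to complex $f$. For complex $t$ with $|t|<t_0$, the map
$$f\mapsto-\frac t2\sum_j\lambda_j^*\nabla q_j(f)$$
sends the ball $\|f\|_\infty\le1/\beta$ into itself and has Lipschitz constant at most $|t|/t_0$ there. Its iterates from zero are holomorphic in $t$, because $\phi$ is entire and bounded on horizontal strips. They converge locally uniformly, so the fixed point is holomorphic and bounded by $1/\beta$.

Cauchy's estimate bounds its $n$th coefficient by $\beta^{-1}t_0^{-n}$, and comparing coefficients gives (19). At $t=1$, the fixed point is real and stationary for $\mathcal L(\cdot,\lambda^*)$, so it equals $f^*$. Summing the series gives the first bound in (20).

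For the second bound, let $r_k=\operatorname{dist}(f^*(k))$ for $k\in\mathbb Z$. This sequence is nonincreasing and bounded by $\|f^*\|$. A Lipschitz map increases $\operatorname{dist}$ by at most its Lipschitz factor. Conditioning on $\mathcal F_k$ does not increase it, since the two conditional expectations commute. Using (12), (16), and $\operatorname{dist}(s_j(k+i))\le\kappa\rho^k$, we obtain
$$r_k\le\tfrac12\beta\phi(1)\sum_j\lambda_j^*\Big(\kappa\rho^k+\sum_{l\ge1}|b_{j,l}|r_{k-l}\Big).$$
Choose $\rho$ so close to $1$ that $\sum_l|b_{j,l}|\rho^{-l}\le2\beta$. If $r_n\le\bar r\rho^n$ for all $n<k$, then $r_k\le(\kappa\Lambda+\bar r/2)\rho^k$. Induction with $\bar r=\max\{\|f^*\|,2\kappa\Lambda\}$ completes the proof. ∎

Each expectation in (19) is a sum of Gaussian integrals of polynomials times Gaussian functions, so every summand has a closed form.

Given a bounded $f\in\mathcal H$ and parameters $\eta\ge0$ and $k_0\ge1$, we define the *tube correction*
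$$c^{\rm tb}(k)=\mathbb E\big[f(k)-\eta_k\bar\psi(k)\,\big|\,\nu(1),\dots,\nu(k)\big],\qquad\eta_k=\frac{\eta}{(1+k/k_0)^2}.\tag{21}$$
It uses only measured data. The summable term $\eta_k$ creates a constraint margin that decays more slowly than all transients.

### C. Constraint Tightening and MPC Formulation

Let $z(k+1)=Az(k)+Bv(k)$, $z(0)=\mu$, be the nominal system. We apply
$$u(k)=v(k)+K(\hat x(k)-z(k))+S^{-1/2}c^{\rm tb}(k).\tag{22}$$
Neither $e=x-z$ nor $u-v$ depends on $v$. We can therefore define offline the quantiles
$$t_{j,k}=\min\big\{t:\Pr\big(g_j(e(k),u(k)-v(k))>t\big)\le\alpha_j\big\}.$$
For a deterministic nominal trajectory, (2) is *equivalent* to
$$g_j(z(k),v(k))\le1-t_{j,k}.\tag{23}$$
We use the terminal sets
$$\mathbb Z_f(k)=\{z:g_j(A_K^iz,KA_K^iz)\le1-t_{j,k+i}\text{ for all }j\text{ and }i\ge0\}.$$

At time $k$, with horizon $N\ge1$, we solve
$$\begin{aligned}\min_{a_0,\dots,a_{N-1}}\ &\sum_{i<N}|a_i|^2\\\text{s.t. }\ &z_0=z(k),\quad v_i=Kz_i+S^{-1/2}a_i,\quad z_{i+1}=Az_i+Bv_i,\\&g_j(z_i,v_i)\le1-t_{j,k+i}\quad\text{for all }j\text{ and }i<N,\\&z_N\in\mathbb Z_f(k+N).\end{aligned}\tag{24}$$
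We set $v(k)=v_0^*$ and $a(k)=a_0^*$. The closed-loop correction is $c=a+c^{\rm tb}$, where $a$ is deterministic.

With the LQR choices of $K$ and $P$, the indirect feedback objective of [1] equals $|\hat x(k)|_P^2+\sum_i|a_i|^2$. Thus (24) has the same decision variables and, up to a constant, the same objective.

**Remark 1 (Offline Computations).** The $t_{j,k}$ are quantiles of scalar variables that are generally not Gaussian. Our results assume exact evaluation of these quantiles, of the multipliers, and of (21). We make no claim about the complexity of these computations.

### D. Recursive Feasibility and Constraint Satisfaction

The first two claims below follow the argument of [1], [2]. The decay of $a$ is needed for bounded regret.

**Theorem 1 (Closed-loop Guarantees).** Let $c^{\rm tb}$ be any fixed bounded causal function of $y^0$, and let (24) be feasible at $k=0$. Then (24) is feasible at all times, the closed loop satisfies (2), and $a(k)$ and $z(k)$ converge to zero exponentially.

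*Proof.* By the definition of $\mathbb Z_f$, the shifted solution $(a_1^*,\dots,a_{N-1}^*,0)$ is feasible at the next step. Hence (23), and therefore (2), holds at all times.

Let $U(k)$ be the optimal value, and let $\theta(k)$ be the distance between the shifted solution and the optimizer at time $k+1$. That optimizer is the projection of the origin onto a closed convex set, so
$$|a(k)|^2+\theta(k)^2\le U(k)-U(k+1).$$
The plan at time $k$ differs from $(a(k),\dots,a(k+N-1))$ by at most $\sum_{l=0}^{N-2}\theta(k+l)$. By Cauchy–Schwarz,
$$U(k)\le N\Big(\sum_{l<N}|a(k+l)|^2+\sum_{l<N-1}\theta(k+l)^2\Big)\le N\big(U(k)-U(k+N)\big).$$
Thus $U(k+N)\le(1-1/N)U(k)$. The claim follows because $A_K$ is Schur stable. ∎

To discuss initial feasibility, fix deterministic offsets $a^{\rm r}(k)$ that vanish for $k\ge N$. Let $(x^{\rm r},u^{\rm r})$ be the *reference loop* with $c=a^{\rm r}$. The choice $a^{\rm r}=0$ gives LQG, and other choices can remove a large transient violation. Constants may now also depend on $a^{\rm r}$.

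**Definition 1 ($\varepsilon$-Feasibility).** Given $k_1\ge1$ and $\kappa_1>0$, the reference loop is $\varepsilon$-feasible on a set $\mathcal K$ of constraints if
$$\begin{aligned}\Pr\big(g_j(x^{\rm r}(k),u^{\rm r}(k))>1\big)&\le\alpha_j+\varepsilon&&\text{for }j\in\mathcal K,\ k\ge k_1,\\\Pr\big(g_j(x^{\rm r}(k),u^{\rm r}(k))>1-\kappa_1\varepsilon\big)&\le\alpha_j&&\text{for all other pairs }(j,k).\end{aligned}$$

Some condition on the first steps is necessary, since no input affects $x(0)$.

**Lemma 4 (Initial Feasibility).** Let Assumption 2 hold, let $\delta<\delta_0$, and use $f=f^*$ in (21).

(a) If $\eta>0$, then $\liminf_kk^2(1-t_{j,k})>0$ for all $j\in\mathcal I$. Suppose that this also holds for the other constraints and that (24) is initially feasible. Then all constraints beyond some fixed absolute time can be deleted without changing the closed loop, so (24) is a finite quadratic program.

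(b) There are $k_1,\kappa_1,\kappa_2,\varepsilon_0>0$, independent of the $\alpha_j$, with the following property. If the reference loop is $\varepsilon$-feasible on $\mathcal I$ and $0<\varepsilon\le\varepsilon_0$, then (24) is initially feasible for $\eta=\kappa_2\varepsilon$ and all sufficiently large $k_0$.

*Proof.* Fix $j\in\mathcal I$ and any $\varepsilon\ge\delta$. Set $W=(G_jc^{\rm tb})(k)$ and $W'=(G_j(f-\eta_k\bar\psi))(k)$, with $\eta_k$ held fixed in the latter convolution. Both are bounded by $\kappa(\varepsilon+\eta)$.

For $1\le i\le k$, we have $\eta_{k-i}-\eta_k\le\kappa i^4\eta_k/(k_0+k)$. Also, (14) is Lipschitz in $\zeta$, so $\operatorname{dist}(\psi_j(k))\le\kappa\rho^k$. Together with (20), this gives
$$\|W-W'\|\le\kappa(\varepsilon+\eta)\rho^k+\kappa\eta_k/(k_0+k).\tag{25}$$
Since $M\|f\|\le3\gamma/16$, (13) implies
$$q_j(f-\eta_k\bar\psi)\le q_j(f)-\tfrac34\gamma\eta_k\qquad\text{whenever }\eta_k\le\gamma/(8M).\tag{26}$$

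(a) Under $c=c^{\rm tb}$, equations (10), (25), and (26) give $\Pr(h_j^\top x(k)>1)\le\alpha_j-\gamma\eta_k/2$ for large $k$. The density of $h_j^\top x(k)$ is bounded uniformly in $k$, because $h_j^\top\hat P_kh_j$ is bounded below. Hence
$$h_j^\top A_K^k\mu+t_{j,k}\le1-\eta_k/\kappa,$$
which proves the first claim.

Now delete the constraints after some time $k_2$. The relaxed optimizer at time $k$ has squared norm at most $U(k)$. By the proof of Theorem 1, its nominal trajectory at absolute time $n\ge k$ is exponentially small in $n$, uniformly in $k$ and $k_2$. For large $k_2$, it therefore satisfies the deleted constraints.

(b) Letting $k\to\infty$ in Definition 1 gives $\delta\le\varepsilon$. Let $p_k$ and $p_k'$ be the violation probabilities under $a^{\rm r}$ and $a^{\rm r}+c^{\rm tb}$. By (9),
$$p_k'-p_k=\mathbb E\int_0^W\Phi_{j,k}'\big(\tilde s_j(k)+(G_ja^{\rm r})(k)+t\big)\,dt.$$
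Compare this with
$$q_j(f-\eta_k\bar\psi)-q_j(0)=\mathbb E\int_0^{W'}\phi(s_j(k)+t)\,dt.$$
For $\eta\le\gamma/(8M)$, Lemma 1, (25), and (26) yield
$$p_k'\le\big[p_k+q_j(f)-q_j(0)\big]+\kappa(\varepsilon+\eta)\rho^k+\kappa\eta_k/k_0-\tfrac34\gamma\eta_k.$$
For $k\ge k_1$, the bracket is at most $\alpha_j+\kappa\varepsilon$. It is also at most $\alpha_j+\kappa\rho^k$, because $q_j(f)\le\alpha_j$ and $|p_k-q_j(0)|\le\kappa\rho^k$. Thus
$$p_k'-\alpha_j\le\kappa\min\{\varepsilon,\rho^k\}+\kappa(\varepsilon+\eta)\rho^k+\kappa\eta_k/k_0-\tfrac34\gamma\eta_k.$$

Fix this $\kappa$ and $\rho$, set $\kappa_2=16\kappa/\gamma$, and choose $k_1$ with $(1+\kappa_2)\rho^{k_1}\le1$. Take $\varepsilon_0\le\gamma/(8M\kappa_2)$ and $k_0\ge4\kappa/\gamma$.

For $k_1\le k\le k_0$, we have $\eta_k\ge\eta/4$, so each of the three positive terms is at most $\gamma\eta_k/4$. For $k>k_0$, the same holds once $k_0$ is large, because $\eta_k\ge\eta/(4k^2)$. Hence $p_k'\le\alpha_j$ for all $k\ge k_1$.

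Finally, $c^{\rm tb}$ changes every $g_j$ by at most a constant times $\varepsilon$, almost surely. Taking $\kappa_1$ to be this constant covers all other pairs $(j,k)$. By (23), $a^{\rm r}$ is feasible in (24) at time zero. ∎

## IV. Relation to Constrained LQG

### A. Exact Optimality

We now compare the scheme with all policies in (3), including nonlinear, time-varying, and randomized ones.

**Theorem 2 (Recovery of the Constrained Optimum).** Let Assumptions 1 and 2 hold, and let $\delta<\gamma^2/(6M)$. Use (21) with $f=f^*$ and any $\eta\ge0$, $k_0\ge1$, and $N\ge1$. If (24) is feasible at $k=0$, then the resulting policy $\pi_{\rm MPC}$ solves (3), and
$$J(\pi_{\rm MPC})=J^*=J^0+\|f^*\|^2.$$
Moreover, there is a constant $\kappa'$, independent of $T$ and $\pi$, such that
$$J_T(\pi_{\rm MPC})\le J_T(\pi)+\kappa'-\tfrac12\sum_{k<T}\|c^\pi(k)-f^*(k)\|^2\tag{27}$$
for every policy $\pi$ with $J_T(\pi)<\infty$ that satisfies the constraints in $\mathcal I$ up to time $T$. Here $c^\pi$ is its correction.

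If LQG satisfies (2), then the choice $\mathcal I=\emptyset$ meets all these hypotheses and gives $u(k)=K\hat x(k)$ for all $k$.

*Proof.* We first prove a lower bound, which does not use feasibility of (24). Since $J_T(\pi)<\infty$, the corrections $c^\pi(k)$ are square integrable for $k<T$. Set $\omega(k)=c^\pi(k)-f^*(k)$ for $0\le k<T$, and $\omega(k)=0$ otherwise. Write
$$\Omega=\sum_k\|\omega(k)\|^2,\qquad X_j=s_j+G_jf^*.$$
The values of $f^*$ at negative times contribute at most $\kappa\rho^k$ to $X_j(k)$. Hence (10) and feasibility give
$$\mathbb E\,\Phi\big(X_j(k)+(G_j\omega)(k)\big)\le\alpha_j+\kappa\rho^k,\qquad1\le k\le T.$$
If $\lambda_j^*>0$, then $\mathbb E\Phi(X_j(k))=\alpha_j$ by (16). Taylor's theorem then gives
$$\mathbb E\big[\phi(X_j(k))(G_j\omega)(k)\big]\le\tfrac12\phi(1)\|(G_j\omega)(k)\|^2+\kappa\rho^k.$$
Young's inequality gives $\sum_k\|(G_j\omega)(k)\|^2\le\beta^2\Omega$. Exponential decay of $b_{j,i}$ gives $\sum_{k>T}\|(G_j\omega)(k)\|\le\kappa\sqrt\Omega$. Therefore,
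$$\sum_j\lambda_j^*\sum_{k\ge1}\mathbb E\big[\phi(X_j(k))(G_j\omega)(k)\big]\le\tfrac12\Lambda M\Omega+\kappa(1+\sqrt\Omega).\tag{28}$$

In the time-shifted version of (12), we may condition on $\mathcal G_k$ instead of $\mathcal F_k$, since future innovations are independent of $\mathcal G_k$. As $\omega(k)$ is $\mathcal G_k$-measurable, (16) shows that the left-hand side of (28) equals $-2\sum_{k<T}\langle f^*(k),\omega(k)\rangle$. Using $\Lambda M\le1/2$, we obtain
$$\sum_{k<T}\|c^\pi(k)\|^2\ge T\|f^*\|^2+\tfrac34\Omega-\kappa(1+\sqrt\Omega).$$
The cross terms in (8) have total magnitude at most $\kappa(1+\sqrt\Omega)$. Absorbing the square root gives
$$J_T(\pi)\ge J_T^0+T\|f^*\|^2+\tfrac12\Omega-\kappa.\tag{29}$$

For the upper bound, Theorem 1 shows that $\pi_{\rm MPC}$ is feasible. By Jensen's inequality, its correction satisfies
$$\|c(k)\|\le\|f^*\|+\eta_k+|a(k)|.$$
The last two terms are summable. Thus (8) shows that $J_T(\pi_{\rm MPC})-J_T^0-T\|f^*\|^2$ is bounded above. Together with (29), this proves (27) and optimality.

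Finally, if $\mathcal I=\emptyset$, then $c^{\rm tb}=0$. If LQG is feasible, (23) shows that $a=0$ satisfies all constraints of (24), including the terminal constraint. It is therefore the optimizer at every step. ∎

By (29), the correction of every optimal policy approaches $f^*$ in time-averaged mean square. Lemma 3 therefore describes the long-run behavior of all solutions of (3) in this regime.

Constraints outside $\mathcal I$ are enforced by (24) but do not influence $f^*$. Initial feasibility thus requires them to be compatible with $f^*$ in steady state.

### B. A Closed-form Design with Input Constraints

We next avoid the series and also allow violations of input constraints. Let $\lambda^{\rm Q}$ solve the quadratic program
$$V=\max_{\lambda\ge0}\ \sum_{j\in\mathcal I}\lambda_j\delta_j-\tfrac14\lambda^\top\Gamma\lambda,\tag{30}$$
and set $f^{\rm Q}=-\frac12\sum_j\lambda_j^{\rm Q}\psi_j$. If $\mathcal I=\emptyset$, then $V=0$.

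For any linear combination $f$ of the $\psi_j$, (21) has a closed form. In (14), one retains the part of $\zeta(k)$ generated by $\nu(1),\dots,\nu(k)$ and adds the variance of the omitted scalar term to $\sigma_{j,i}^2$.

Let $\mathcal I_u$ be a set of input constraints with $h_j^\top KL\ne0$. For each $\mathcal A\subset\mathcal I_u$ for which it is possible, fix a vector $w_{\mathcal A}$ with $h_j^\top w_{\mathcal A}\ge1$ for all $j\in\mathcal A$, taking $w_\emptyset=0$. Choose $\varrho\ge1$ with $|h_j^\top w_{\mathcal A}|\le\varrho-1$ for all these vectors and all $j\in\mathcal I_u$. For $0<\tau\le1/(2\varrho)$, define
$$\chi(u)=-\tau w_{\mathcal A(u)},\qquad\mathcal A(u)=\{j\in\mathcal I_u:|h_j^\top u-1|\le\varrho\tau\}.$$
The vector $w_{\mathcal A(u)}$ exists, because $2u$ satisfies the required inequalities. Considering $j\in\mathcal A(u)$ and $j\notin\mathcal A(u)$ separately gives
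$$h_j^\top u\le1+\tau/2\ \Longrightarrow\ h_j^\top(u+\chi(u))\le1-\tau/2,\qquad j\in\mathcal I_u.\tag{31}$$

**Theorem 3 (Cubic Optimality Gap).** Let Assumptions 1 and 2 hold. There are positive constants $k_1,\kappa_1,\dots,\kappa_4,\varepsilon_0$, independent of the $\alpha_j$, with the following property. Let the reference loop be $\varepsilon$-feasible on $\mathcal I\cup\mathcal I_u$, with $0<\varepsilon\le\varepsilon_0$. Use (21) with
$$f=f^{\rm Q}-\kappa_3\varepsilon^2\bar\psi,\qquad\eta=\kappa_2\varepsilon,$$
and $k_0$ sufficiently large. For $k\ge k_1$, add $S^{1/2}\chi(u^{\rm r}(k))$ to $c^{\rm tb}(k)$, with $\tau=\kappa_4\varepsilon$. Then (24) is initially feasible, the closed loop satisfies (2), and
$$J^0+V-\kappa\varepsilon^3\le J^*\le J(\pi_{\rm MPC})\le J^0+V+\kappa\varepsilon^3.$$

*Proof.* We take $\varepsilon_0$ small, so that $\delta\le\varepsilon<\delta_0$. Steps concerning an empty set of constraints are omitted.

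*Lower bound.* The optimality conditions of (30) give
$$\delta_j+\langle\psi_j,f^{\rm Q}\rangle\le0,\qquad\|f^{\rm Q}\|^2=V\le\delta^2/\gamma^2,\qquad|\lambda^{\rm Q}|_1\le2\delta/\gamma^2.$$
By completing the square and then using (13),
$$V\le\|f^*\|^2+\sum_j\lambda_j^{\rm Q}\big(\delta_j+\langle\psi_j,f^*\rangle\big)\le(1+M\delta/\gamma^2)\|f^*\|^2.$$
Now (17) and (29) give the first inequality.

*State constraints.* Suppose that $2M/\gamma^3\le\kappa_3\le1/(\gamma\varepsilon)$. Then $\|f\|\le2\varepsilon/\gamma$, and (13) gives
$$q_j(f)\le\alpha_j-\varsigma,\qquad\varsigma=(\gamma\kappa_3-2M/\gamma^2)\varepsilon^2\in[0,\varepsilon].$$
Also, $f$ satisfies (20) with $\varepsilon$ in place of $\delta$, with constants independent of $\kappa_3$.

The proof of Lemma 4(b) used only (20), stationary feasibility, and $M\|f\|\le3\gamma/16$. We apply it with levels $\alpha_j-\varsigma$ and violation $2\varepsilon$. This fixes $k_1$ and $\kappa_2$, independently of $\kappa_3$. Before $\chi$ is added, the constraints in $\mathcal I$ then hold with slack $\varsigma$ for $k\ge k_1$. The term (21) changes every $g_j$ by at most $\kappa\varepsilon$, which is at most $\tau/4$ for large $\kappa_4$.

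*Input constraints.* Let $j\in\mathcal I_u$ and $k\ge k_1$. Given $\mathcal G_{k-1}$, the variable $Y=h_j^\top u^{\rm r}(k)$ is Gaussian with variance at least $h_j^\top KL\Sigma^{w_y}L^\top K^\top h_j>0$. Its unconditional mean and variance are bounded. Thus its conditional density is at most $\kappa$, and its unconditional density is at least $1/\kappa$ on $[1,2]$. In particular,
$$\mathbb E|\chi(u^{\rm r}(k))|\le\kappa\tau^2,\qquad\mathbb E|\chi(u^{\rm r}(k))|^2\le\kappa\tau^3.\tag{32}$$
Let $d^\chi$ be the state response to the added term. Then $d^\chi(k)$ is $\mathcal G_{k-1}$-measurable, $|d^\chi(k)|\le\kappa\tau$, and $\mathbb E|d^\chi(k)|\le\kappa\tau^2$.

Under $c=a^{\rm r}+c^{\rm tb}$, (31) shows that a violation of constraint $j$ requires one of two events.

1. $Y>1+\tau/2$. This has probability at most $\alpha_j+\varepsilon-\tau/\kappa$.
2. $|h_j^\top Kd^\chi(k)|>\tau/4$ and $|Y-1|\le\kappa\tau$. By Markov's inequality and the conditional density bound, this has probability at most $\kappa\tau^2$.

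The sum is at most $\alpha_j$ if $\kappa_4$ is large and $\varepsilon$ is small.

*Remaining constants.* With $\kappa_4$ fixed, (9) shows that $d^\chi$ changes each state violation probability by at most $\kappa\tau^2$. We choose $\kappa_3$ so that $\varsigma\ge\kappa\tau^2$. The total change of every $g_j$ is at most a constant times $\varepsilon$, which determines $\kappa_1$. We choose $\varepsilon_0$ last. All constraints then hold under $a^{\rm r}+c^{\rm tb}$, so (23) gives initial feasibility and Theorem 1 applies.

*Upper bound.* In closed loop, $a(k)\to0$ and $\eta_k\to0$, and the term (21) is bounded by $\kappa\varepsilon$. By (32),
$$\limsup_k\|c(k)\|^2\le\|f\|^2+\kappa\varepsilon\tau^2+\kappa\tau^3\le V+\kappa\varepsilon^3.$$
The claim follows from (8). ∎

Input constraints do not enter $V$. They can be met by moving only those inputs that lie close to the boundary, which has a cost of third order.

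### C. Comparison with Affine Policies

We call a policy affine if $u(k)$ is an affine function of $y(0),\dots,y(k)$, with arbitrary time-varying coefficients. Write $\mathcal E=J(\pi)-J^0$ for its excess cost.

**Theorem 4 (Suboptimality of Affine Policies).** Let Assumption 1 hold.

(a) Let $\mathcal I=\{j\}$. Suppose that there is a first index $i_0$ with $b_{j,i_0}\ne0$, and that $h_j^\top A_K^{i_0}\zeta(0)$ is not almost surely zero. Let $\gamma_{\rm a}$ be the norm of the $L^2$ projection of $\psi_j$ onto the affine functions of $\zeta(0)$. Then $\gamma_{\rm a}<\gamma$, so Assumption 2 holds. Every feasible affine policy satisfies
$$\delta\le\gamma_{\rm a}\sqrt{\mathcal E}+M\mathcal E/2.\tag{33}$$
For deterministic corrections, $\gamma_{\rm a}$ can be replaced by $|\mathbb E\psi_j|$.

(b) Suppose that LQG exceeds the level of an input constraint with $h_j^\top KL\ne0$ by $\delta_u>0$ in steady state. Then every feasible affine policy satisfies $\mathcal E\ge\delta_u^2/\kappa$.

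*Proof.* We may assume $\mathcal E<\infty$. With $\Omega_T=\sum_{k<T}\|c(k)\|^2$, (8) gives $\mathcal E=\limsup_T\Omega_T/T$.

(a) Let $\xi_i=h_j^\top A_K^i\zeta(0)$ and $Z=\xi_{i_0}/\|\xi_{i_0}\|$. By (6), $\|\xi_i\|$ is nonincreasing. If $\xi_i=\pm\xi_{i_0}$ for some $i>i_0$, then $(h_j^\top A_K^lF)_{l\ge i_0}$ is periodic up to sign. This sequence tends to zero, so it would vanish, contradicting $\xi_{i_0}\ne0$. Therefore $|\langle\xi_i,Z\rangle|<\langle\xi_{i_0},Z\rangle$ for $i>i_0$.

For the probabilists' Hermite polynomials $\mathrm{He}_n$, Gaussian integration by parts in (12) gives
$$\mathbb E[\psi_j\mathrm{He}_n(Z)]=\mathbb E\big[\phi^{(n)}(s_j(0))\big]\sum_{i\ge i_0}b_{j,i}\big(\langle\xi_i,Z\rangle/\sigma_j\big)^n.$$
By dominated convergence, the term $i=i_0$ dominates, so the sum is nonzero for large $n$. The first factor is nonzero for infinitely many $n$, because $t\mapsto\mathbb E\phi(s_j(0)+t)$ is entire and not a polynomial. Hence $\psi_j$ is not constant. Being bounded, it is not affine, so $\gamma_{\rm a}<\|\psi_j\|=\gamma$.

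Repeating the estimates leading to (28) with $f^*$ replaced by zero gives
$$T\delta_j\le-\sum_{k<T}\langle\psi_j(k),c(k)\rangle+\tfrac12M\Omega_T+\kappa(1+\sqrt{\Omega_T}).$$
For an affine policy, $c(k)$ and $\zeta(k)$ are jointly Gaussian, so $\mathbb E[c(k)|\zeta(k)]$ is affine. Thus $|\langle\psi_j(k),c(k)\rangle|\le\gamma_{\rm a}\|c(k)\|$. For deterministic $c(k)$, the same holds with $|\mathbb E\psi_j|$. Cauchy–Schwarz and $T\to\infty$ give (33).

(b) Both $h_j^\top u(k)$ and $h_j^\top u^0(k)$ are Gaussian. Their means and standard deviations differ by at most $\kappa(\|c(k)\|+\|d(k)\|)$. For $k\ge1$, the latter variable has bounded mean and a variance bounded above and away from zero. The violation probabilities therefore also differ by at most $\kappa(\|c(k)\|+\|d(k)\|)$.

For large $k$, they must differ by at least $\delta_u/2$. Squaring, summing, and using $\sum_{k<T}\|d(k)\|^2\le\kappa\Omega_T$ proves the claim. ∎

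In case (a), whenever Theorem 2 applies, the optimal excess cost is $\delta^2/\gamma^2+O(\delta^3)$, by (13) and (18). By (33), affine policies exceed it by a factor of at least $\gamma^2/\gamma_{\rm a}^2>1$ as $\delta\to0$.

In case (b), if Theorem 3 applies with $\mathcal I=\emptyset$ and $\varepsilon=O(\delta_u)$, the corresponding factor grows at least like $1/\delta_u$.

## V. Numerical Example

We choose a scalar system for which the constants can be evaluated directly:
$$A=B=C=Q=\Sigma^{w_x}=\Sigma^{x_0}=1,\qquad R=\Sigma^{w_y}=2,\qquad\mu=0.$$
Then $P=\hat P=2$, $A_K=1/2$, $F=1$, and the stationary LQG state has variance $7/3$. We impose $\Pr(x(k)>\vartheta\sqrt{7/3})\le\alpha$ with $\vartheta>0$, so that LQG has steady-state violation probability $1-\Phi(\vartheta)$.

Here $b_i=2^{-i}/\sqrt2$ and $M=\phi(1)/2$. The Hermite coefficients in the proof of Theorem 4 and Parseval's identity give
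$$\gamma^2=\frac37\phi(\vartheta)^2\sum_{n\ge0}\Big(\frac47\Big)^n\frac{\mathrm{He}_n(\vartheta)^2}{n!\,(2^{n+1}-1)^2}.$$
The term $n=0$ equals $|\mathbb E\psi|^2$, and the terms $n\le1$ sum to $\gamma_{\rm a}^2$.

Table I lists rounded values obtained from this series. The last two columns are lower bounds on the ratio of excess cost to optimal excess cost as $\delta\to0$. The bound for deterministic corrections applies to the design in [1, Thm. 2].

**Table I. Threshold and excess cost ratios**

| $\vartheta$ | LQG violation | $\delta_0$ | Deterministic corrections | Affine policies |
|---|---|---|---|---|
| 1 | $0.159$ | $3.7\cdot10^{-2}$ | 1.06 | 1.0005 |
| 2 | $0.0228$ | $2.2\cdot10^{-3}$ | 1.28 | 1.02 |
| 3 | $1.35\cdot10^{-3}$ | $2.1\cdot10^{-5}$ | 1.83 | 1.17 |
| 4 | $3.17\cdot10^{-5}$ | $3.5\cdot10^{-8}$ | 3.29 | 1.63 |

Both ratios diverge as $\vartheta\to\infty$, while the guaranteed range $\delta_0$ shrinks.

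In every row, (24) is initially feasible for all $\delta<\delta_0$, $\eta>0$, and $N\ge1$. Indeed, the constraint holds at $k=0$, and Lemma 4(a) gives $t_k\le1$ for large $k$. A sufficiently negative $a_0$, followed by zeros, then satisfies all tightened constraints.

For $\vartheta=1$, Theorem 2 therefore gives exact optimality for satisfaction probabilities up to $87.8\%$. The LQG controller is feasible only up to $84.1\%$.

## VI. Conclusion

We extended the LQG recovery property of indirect feedback SMPC to problems with permanently active state constraints. Under nondegeneracy, an explicit bound on the steady-state violation, and initial feasibility, a nonlinear tube controller makes the scheme optimal among all causal output feedback policies. Under additional slack conditions, a closed-form version also handles small violations of input constraints, with a cubic optimality gap. Our results do not give exact optimality beyond the threshold $\delta_0$ or for input constraints that require their own steady-state correction.
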